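# Robust Stability of Multivariable Interval Control Systems: Line Segments Suffice up to an Arbitrarily Small Enlargement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B(s),D(s)$ be $n\times n$ interval polynomial matrices, let $A(s),C(s)$ be fixed, and assume that the leading coefficient of $BA+DC$ is always nonsingular. Wang, Wang, Yu and Liu reduced the robust Hurwitz stability of $BA+DC$ to $2^{\Theta(n^2)}$ tests with $n$ parameters each. We reduce the number of parameters to one, at the price of an arbitrarily small enlargement of the intervals. For $0<\epsilon\le1$ we construct $(2/\epsilon)^{O(n)}$ line segments in an $\epsilon$-enlarged family whose stability implies that of the given family. The segments of perturbations depend on neither the nominal plant nor the controller. The family is stable if and only if it passes this test for some $\epsilon$. When all rows have the same uncertain coefficients, the tests determine the stability margin to any prescribed relative accuracy. For a static interval plant we prove that finitely many points never suffice, and that $(1/\epsilon)^{\Omega(n)}$ segments are necessary when $n\ge2$ and $\epsilon$ is small.

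**Keywords:** Robust Stability, Interval Polynomial Matrices, Testing Sets, Edge Theorem, Stability Margin.

## 1 Introduction

A testing set replaces a large family of uncertain systems by a small one whose stability is enough. One-dimensional testing sets are especially useful, because a segment of polynomials can be checked by a finite algebraic procedure [1].

For scalar systems such sets are classical. They are given by Kharitonov's theorem [2], the Edge Theorem [3], and the 32 segments of Chapellat and Bhattacharyya [4], which serve for every controller. For matrices the characteristic polynomial is multilinear in the parameters, and edges no longer suffice [5, 6]. Kokame and Mori [7] found an $n$-dimensional testing set for an interval polynomial matrix; see also [8]. For multivariable feedback loops, Kamal and Dahleh [9] obtained dimension $2n$. Wang, Wang, Yu and Liu [10] lowered this to $n$; see also [11]. We know of no published controller-independent test of lower dimension for the general problem.

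We consider the model of [10],
$$M(s)=B(s)A(s)+D(s)C(s),$$
where all four factors are real $n\times n$ polynomial matrices. Put $[B\ \ D]=X^0+\Delta$ and $G=\begin{bmatrix}A\\ C\end{bmatrix}$, where $X^0$ is the centre of the interval family. Then
$$M_\Delta=(X^0+\Delta)G,\qquad \Delta_{ik}(s)=\sum_{l=0}^{d}\delta_{ikl}s^l\quad(1\le i\le n,\ 1\le k\le 2n).\tag{1}$$
The degree $d$ is arbitrary. Given half-widths $w_{ikl}\ge0$, let $\bar w_{kl}=\max_i w_{ikl}$. The interval family and its $\epsilon$-enlargement are
$$\mathcal U=\{\Delta:|\delta_{ikl}|\le w_{ikl}\},\qquad \mathcal U_\epsilon=\{\Delta:|\delta_{ikl}|\le w_{ikl}+\epsilon\bar w_{kl}\}.\tag{2}$$
We keep the standing hypothesis of [10].

**Assumption A.** There is an $m$ such that, for every $\Delta\in\mathcal U$, the matrix $M_\Delta$ has degree $m$ and its coefficient of $s^m$ is nonsingular.

Our main result is an explicit finite union of segments $\mathcal T\subset\mathcal U_\epsilon$ such that, for all $X^0$ and $G$ satisfying Assumption A,
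$$\mathcal U_\epsilon\text{ stable}\ \Longrightarrow\ \mathcal T\text{ stable}\ \Longrightarrow\ \mathcal U\text{ stable}.$$
The number of segments is bounded in terms of $n$ and $\epsilon$ alone. No bound on the order, gain or damping of the closed loop is needed.

Section 2 contains the definitions and lemmas. Section 3 proves the criterion and the corresponding lower bounds. The example in Section 4 shows that the ordinary Kharitonov edges can overestimate the stability margin by an arbitrarily large factor. Section 5 discusses related methods and limitations, and Section 6 concludes.

## 2 Preliminaries

We write $j=\sqrt{-1}$. For a matrix $S$, $|S|$ is the largest modulus of an entry and $\|S\|$ is the spectral norm.

**Definition 2.1** A square polynomial matrix is *stable* if its determinant has no zero with $\operatorname{Re}s\ge0$. A set of perturbations is stable if $M_\Delta$ is stable for every $\Delta$ in it.

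**Definition 2.2** Let $g=(k,e)$ run over the $4n$ pairs with $1\le k\le2n$ and $e\in\{0,1\}$. Let $f_{ig}(s)$ be the row vector of length $2n$ whose $k$-th entry is
$$\sum_{l\equiv e\ (\mathrm{mod}\ 2)}(-1)^{\lfloor l/2\rfloor}w_{ikl}s^l$$
and whose other entries are zero. Define $\bar f_g(s)$ in the same way from $\bar w_{kl}$.

The sums $\sum_g\pm f_{ig}$ are the Kharitonov vertices of row $i$. At $s=j\omega$ with $\omega\ge0$, the entry above equals $j^e\sum_{l\equiv e}w_{ikl}\omega^l$. Hence, for each such $\omega$, the rows of any $\Delta\in\mathcal U$ satisfy
$$\Delta_i(j\omega)=\sum_g t_{ig}f_{ig}(j\omega),\qquad f_{ig}(j\omega)=r_{ig}\bar f_g(j\omega)\tag{3}$$
for some $t_{ig}\in[-1,1]$ and $r_{ig}\in[0,1]$.

**Definition 2.3** Let $L$ be a positive integer. A *step vector* is a vector
$$(\lambda,\dots,\lambda,t,-\lambda,\dots,-\lambda)\in\mathbb R^{2L},\qquad \lambda,t\in[-1,1],$$
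with $t$ in any of the $2L$ positions. A *base point* is a matrix $V(s)$ with rows
$$V_i=\sum_g\sigma_g\,c_i(\nu_g)\,f_{ig}.\tag{4}$$
Here $\sigma_g\in\{\pm1\}$, $\nu_g\in\{1,\dots,2L\}$, and each $c_i$ is a step vector with entries in $L^{-1}\mathbb Z$. Every base point lies in $\mathcal U$.

**Definition 2.4** A *basic square* is a set $\Pi$ of real $2\times2$ matrices in which one row is a fixed integer vector in $[-5,5]^2$ and the other row ranges over $[-19,19]^2$, or the transpose of such a set. There are $4\cdot121=484$ basic squares. A *test square of level $L$* is a set
$$\Big\{V(s)+\frac5L\,YSZ(s):\ S\in\Pi\Big\},\tag{5}$$
where $V$ is a base point, $\Pi$ is a basic square, $Y\in\{\pm1\}^{n\times2}$, and each of the two rows of $Z$ has the form $\sum_g\pm\bar f_g$. Its *sides* are the images of the four sides of $\Pi$.

The first lemma is the boundary-crossing argument behind the Edge Theorem [3].

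**Lemma 1** Let $\psi_t$, $0\le t\le t_1$, be affine maps from a closed square in $\mathbb R^2$ to $\mathbb C$, depending continuously on $t$. Suppose that none of them vanishes on the boundary. If $\psi_0$ is real-valued or has no zero, then no $\psi_t$ has a zero.

*Proof.* If $\psi_t$ has a zero, its linear part is invertible as a map $\mathbb R^2\to\mathbb C$. Otherwise a line of zeros would reach the boundary. So the set of $t$ for which there is a zero is relatively open. It is closed by compactness, and under either hypothesis it does not contain $0$. Hence it is empty. ∎

The second lemma is Auerbach's maximal-determinant argument in the plane.

**Lemma 2** For every $\xi\in\mathbb C^q$ there are $\Sigma\in\{\pm1\}^{2\times q}$ and a real $q\times2$ matrix $H$, whose columns have $\ell_1$ norm at most $1$, such that $\xi=H\Sigma\xi$.

*Proof.* If the $\xi_g$ lie on one real line through $0$, choose the first row of $\Sigma$ to align them and take the second column of $H$ to be zero.

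Otherwise choose two signed sums $\zeta_1,\zeta_2$ of the $\xi_g$ that span a parallelogram of greatest area. Write $\xi_g=H_{g1}\zeta_1+H_{g2}\zeta_2$ with real coefficients. By Cramer's rule and maximality, both coordinates of every signed sum have modulus at most $1$. Using the signs of $H_{g1}$, and then those of $H_{g2}$, gives the two bounds. ∎

The next lemma is the key step. It moves a real zero of a complex determinant until a whole row or column is integral. The length of the move is bounded independently of the data.

**Lemma 3** Let $\phi(S)=\det(N+YSW)$, where $N,Y,W$ are complex matrices of sizes $n\times n$, $n\times2$ and $2\times n$. Then $\phi$ is affine on every basic square. If $\phi(S^0)=0$ for a real $S^0$ with $|S^0|\le1$, then $\phi$ has a zero in some basic square.

*Proof.* For a $2\times2$ matrix $T$, every $2\times2$ minor of $YTW$ is a constant multiple of $\det T$, and larger minors vanish. So for any $S^0$,
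$$\phi(S^0+T)=\phi(S^0)+\operatorname{tr}\big(\operatorname{adj}(N+YS^0W)\,YTW\big)+c\det T$$
with $c\in\mathbb C$. This is affine in each row of $T$ and in each column of $T$, which proves the first assertion.

Now let $\phi(S^0)=0$. The adjugate then has rank at most one, so
$$\phi(S^0+T)=y^{\mathsf T}Tz+c\det T,\qquad y,z\in\mathbb C^2 .$$
If $y=0$ or $z=0$, round one row of $S^0$ to integers and leave the other unchanged. Then $\det T=0$, and we are done.

Otherwise we may divide $\phi$ by a nonzero constant, interchange rows or columns of $S$, and transpose $S$. These operations preserve the collection of basic squares. They allow us to assume
$$y=(1,\alpha+j\mu)^{\mathsf T},\qquad z=(1,\beta+j\eta)^{\mathsf T},\qquad |\alpha|,|\beta|\le1,\quad|\mu|\le|\eta|\le1,$$
with $\alpha,\beta,\mu,\eta$ real. Introduce new real coordinates by
$$\begin{pmatrix}a&b\\p&q\end{pmatrix}=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix}T\begin{pmatrix}1&0\\\beta&1\end{pmatrix}.$$
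Thus
$$T_{22}=q,\quad T_{21}=p-\beta q,\quad T_{12}=b-\alpha q,\quad T_{11}=a-\alpha T_{21}-\beta b,\tag{6}$$
and the equation $\phi(S^0+T)=0$ becomes
$$a-\mu\eta q+j(\eta b+\mu p)+c(aq-bp)=0.\tag{7}$$

By choosing first $q$ and then $p$, we can make the second row of $S^0+T$ integral with $1\le|p|,|q|\le2$. Moreover, the signs of $p$ and $q$ can be prescribed.

If $\eta=0$, then $\mu=0$, and $a=b=0$ solves (7). If $\eta\ne0$, put $\theta=\mu/\eta\in[-1,1]$ and write $c=\gamma_1+j\eta\gamma_2$ with $\gamma_1,\gamma_2$ real. Prescribe the signs so that $\gamma_1q\ge0$ and $\gamma_2p\le0$, and set
$$\tau=\frac{\theta(p^2+\eta^2q^2)}{1+\gamma_1q-\gamma_2p},\qquad a=\theta\eta^2q-\gamma_1\tau,\qquad b=-\theta p-\gamma_2\tau .$$
Substitution gives $aq-bp=\tau$, and then both the real and the imaginary part of (7) vanish. The choice of signs gives
$$|\gamma_1\tau|\le\frac{p^2+q^2}{|q|}\le5,\qquad|\gamma_2\tau|\le\frac{p^2+q^2}{|p|}\le5 .$$

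In both cases, therefore, $|a|,|b|\le7$. By (6),
$$|T_{22}|\le2,\qquad|T_{21}|\le4,\qquad|T_{12}|\le9,\qquad|T_{11}|\le18 .$$
Since $|S^0|\le1$, the matrix $S^0+T$ lies in a basic square. ∎

**Lemma 4** Let $\omega\ge0$, $F\in\mathbb C^{n\times n}$ and $\Gamma\in\mathbb C^{2n\times n}$. If the function $\Delta\mapsto\det(F+\Delta(j\omega)\Gamma)$ has a zero in $\mathcal U$, then for every $L$ it has a zero in a test square of level $L$.

*Proof.* All polynomial matrices are evaluated at $j\omega$. Let $(F+\Delta\Gamma)v=0$ with $\Delta\in\mathcal U$ and $v\neq0$, and put $x=\Gamma v$.

Apply Lemma 2 to the numbers $\xi_g=\bar f_gx$. This gives a matrix $Z$ as in Definition 2.4 and real row vectors $h_g\in\mathbb R^2$ such that
$$\bar f_gx=h_gZx,\qquad\sum_g\|h_g\|_1\le2 .$$
By (3),
$$\Delta_ix=\Big(\sum_gt_{ig}r_{ig}h_g\Big)Zx.\tag{8}$$

*Step 1: choosing the base point.* The $\ell_1$ unit circle contains $4L$ points with coordinates in $L^{-1}\mathbb Z$. List them counterclockwise as $\theta_1,\dots,\theta_{2L},-\theta_1,\dots,-\theta_{2L}$. Every point of the circle is within $\ell_1$ distance $1/L$ of one of them. So we can choose $\sigma_g$ and $\nu_g$ such that the vectors $\tilde h_g=\sigma_g\|h_g\|_1\theta_{\nu_g}$ satisfy
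$$\sum_g\|h_g-\tilde h_g\|_1\le2/L.\tag{9}$$

Fix $i$ and put $m_\nu=\sum_{g:\nu_g=\nu}r_{ig}\|h_g\|_1$, so that $\sum_\nu m_\nu\le2$. The point $\sum_gt_{ig}r_{ig}\tilde h_g$ lies in the polygon $\sum_\nu[-1,1]\,m_\nu\theta_\nu$.

The generators of this polygon are in angular order. Its boundary is therefore traced by the coefficient vectors $\pm(1,\dots,1,t,-1,\dots,-1)$ with $|t|\le1$. If the polygon is a segment or a point, these vectors trace all of it. Every point of the polygon is a multiple of a boundary point by a factor in $[0,1]$. Hence there is a step vector $c$ with
$$\sum_gt_{ig}r_{ig}\tilde h_g=\sum_\nu c(\nu)m_\nu\theta_\nu=\sum_g\sigma_gc(\nu_g)r_{ig}\tilde h_g .$$

Round the two parameters of $c$ to $L^{-1}\mathbb Z$, obtaining a step vector $c_i$. This changes the sum by at most $1/L$ in $\ell_1$ norm. Using (9) twice, we get
$$\Big\|\sum_g\big(t_{ig}-\sigma_gc_i(\nu_g)\big)r_{ig}h_g\Big\|_1\le\frac5L.\tag{10}$$
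Let $V$ be the base point (4). By (8) and (10),
$$(\Delta-V)x=\frac5LPZx$$
for a real $n\times2$ matrix $P$ with $|P|\le1$.

*Step 2: reducing to four parameters.* The matrix $F+(V+\frac5LPZ)\Gamma$ annihilates $v$, so it has a left null vector $u^{\mathsf T}\ne0$. Lemma 2 gives $u=H\Sigma u$. Put $Y=\Sigma^{\mathsf T}$ and $S^0=H^{\mathsf T}P$. Then $S^0$ is real, $|S^0|\le1$, and $u^{\mathsf T}YS^0=u^{\mathsf T}P$. Consequently
$$\det\Big(F+\big(V+\tfrac5LYS^0Z\big)\Gamma\Big)=0 .$$

*Step 3: rounding.* Apply Lemma 3 with $N=F+V\Gamma$ and $W=\frac5LZ\Gamma$. ∎

The last lemma supplies the controllers used in the lower bounds.

**Lemma 5** There is an absolute constant $r_0>0$ with the following property. For all unit vectors $u,x\in\mathbb C^n$ there are real $n\times n$ polynomial matrices $Q_0,Q_1$ and an analytic function $\lambda(E)$ on the complex ball $\|E\|<r_0$ such that:

1. $Q_0$ has a nonsingular leading coefficient, and $\deg Q_1<\deg Q_0$.
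2. For real $E$ in the ball, $Q_0+EQ_1$ is stable if and only if $\operatorname{Re}\lambda(E)<0$.
3. With absolute implied constants,
$$\lambda(E)=j+u^*Ex+j\,u^*E^2x+O(\|E\|^3),\qquad\frac{\partial\lambda}{\partial E_{ik}}=\bar u_ix_k+O(\|E\|).\tag{11}$$

*Proof.* Define real matrices $R_0,R_1$ by $R_0+jR_1=2I+\bar xu^{\mathsf T}$, and put
$$R(s)=-\frac{\bar xu^{\mathsf T}}{s+j}+\frac{R_0+R_1s}{(s+1)^2},\qquad\Phi(s)=-\frac{xu^*}{s-j}+R(s).$$
Then $\Phi$ is real and strictly proper, and $R(j)=-jI$.

Take a right coprime fraction $\Phi=Q_1Q_0^{-1}$ with $Q_0$ column reduced [12, Ch. 6]. Multiply the columns of both matrices by powers of $s+1$ until the column degrees of $Q_0$ agree. This gives property 1. The residues of $\Phi$ at $\pm j$ have rank one, so $\det Q_0$ has simple zeros at $\pm j$ and all its other zeros at $-1$.

We have $\det(Q_0+EQ_1)=\det Q_0\det(I+E\Phi)$. On the closed right half-plane outside the discs $|s\mp j|<1/2$, $\|\Phi\|$ is bounded by an absolute constant. So there are no zeros there when $r_0$ is small.

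On the disc $|s-j|\le1/2$, $\|R\|$ is bounded by an absolute constant. By the rank-one determinant formula, the zeros in this disc are the solutions of
$$s-j=u^*(I+ER(s))^{-1}Ex .$$
For small $r_0$, Rouché's theorem gives exactly one solution $\lambda(E)$. It is simple and hence analytic in $E$. For real $E$, the only zero in the other disc is its conjugate. This proves property 2.

Expanding the equation gives the terms displayed in (11). The error bounds follow from $|\lambda-j|<1/2$ and Cauchy's estimates on a smaller ball. ∎

## 3 Robust Stability Criterion

The result to be improved reads as follows in our notation.

**Proposition 1** [10] Under Assumption A, $\mathcal U$ is stable if and only if $M_\Delta$ is stable whenever $n$ entries of $[B\ \ D]$, in distinct rows and columns, lie on Kharitonov edges and all other entries are Kharitonov vertices.

This test consists of $4^{2n^2}(2n)!/n!$ families with $n$ parameters, on which the characteristic polynomial is multilinear. Our proof does not use it.

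Let $\mathcal T_L$ be the union of the sides of all test squares of level $L$, together with the point $\Delta=0$. We count that point as a degenerate segment. The set $\mathcal T_L$ depends only on $L$ and the half-widths $w_{ikl}$.

**Theorem 1** For every $L\ge1$, the set $\mathcal T_L$ is a union of at most $1936\,(9L)^{7n}$ segments contained in $\mathcal U_{240/L}$, and $\det M_\Delta$ is affine along each of them. Under Assumption A:

**(a)** If $\mathcal T_L$ is stable, then $\mathcal U$ is stable.

**(b)** If $\mathcal U$ is stable, then $\mathcal T_L$ is stable for all sufficiently large $L$.

In particular, under Assumption A, $\mathcal U$ is stable if and only if some $\mathcal T_L$ is stable.

*Proof.* There are $(4L)^{4n}$ choices of the pairs $(\sigma_g,\nu_g)$. There are at most $2L(2L+1)^2\le18L^3$ choices of each $c_i$. There are $4^n$ choices of $Y$ and $4^{4n}$ choices of $Z$, and the basic squares have $1936$ sides in all. Since $18\cdot4^9<9^7$, the stated count follows, with room for the extra point.

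The moduli of the entries of a matrix in a basic square add up to at most $48$. So the coefficient of $s^l$ in entry $(i,k)$ of $\frac5LYSZ$ has modulus at most $240\bar w_{kl}/L$. As $V\in\mathcal U$, every test square lies in $\mathcal U_{240/L}$. By Lemma 3, $\det M_\Delta(s)$ is affine on every test square, for each $s$.

(a) Apply Lemma 1 to each test square, parametrized by its basic square, with $\psi_\omega=\det M_\Delta(j\omega)$. These functions do not vanish on the sides, and $\psi_0$ is real. Hence no member of a test square has a characteristic root $j\omega$ with $\omega\ge0$.

By Lemma 4, with $F=X^0(j\omega)G(j\omega)$ and $\Gamma=G(j\omega)$, no member of $\mathcal U$ has such a root either. Negative frequencies follow by conjugation.

The set $\mathcal U$ is connected, $\det M_\Delta$ has constant degree $nm$ on it, and $\Delta=0$ is stable. By continuity of the roots, $\mathcal U$ is stable.

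(b) Suppose $\bar w_{kl}>0$. Then $w_{ikl}>0$ for some $i$. Varying that coefficient and using Assumption A shows that $s^l$ times row $k$ of $G$ has degree at most $m$. Therefore $M_\Delta$ has degree at most $m$ on every $\mathcal U_\epsilon$.

Among polynomial matrices of degree at most $m$, the stable ones with a nonsingular coefficient of $s^m$ form an open set. Since $\mathcal U$ is compact, $\mathcal U_\epsilon$ is stable for some $\epsilon>0$. It contains $\mathcal T_L$ whenever $L\ge240/\epsilon$. ∎

**Remark 1** With $L=\lceil240/\epsilon\rceil$ and $0<\epsilon\le1$, there are $(2/\epsilon)^{O(n)}$ tests, each on a segment of scalar polynomials. For fixed $\epsilon$, the dimension in Proposition 1 falls from $n$ to $1$, and the number of tests falls from $2^{\Theta(n^2)}$ to $2^{O(n)}$.

To express the enlargement as a relative error, put
$$\kappa=\max\{\bar w_{kl}/w_{ikl}:\ 1\le i\le n,\ \bar w_{kl}>0\}.$$
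This number is finite exactly when the same coefficients are uncertain in every row. In particular, it is finite when all the intervals have positive length.

**Corollary 1** Suppose that Assumption A holds, $\Delta=0$ is stable and $\kappa<\infty$. Let $\rho^*$ and $\rho_L$ be the suprema of the $\rho\in[0,1]$ for which $\rho\,\mathcal U$ and $\rho\mathcal T_L$, respectively, are stable. Then
$$\rho_L\le\rho^*\le\Big(1+\frac{240\kappa}{L}\Big)\rho_L .$$

*Proof.* The set $\rho\mathcal T_L$ is the testing set of $\rho\,\mathcal U$, so the first inequality is Theorem 1(a). The second follows from $\mathcal T_L\subset(1+240\kappa/L)\,\mathcal U$. ∎

The same segments bound the worst-case gain.

**Corollary 2** Suppose that Assumption A holds and $\mathcal T_L$ is stable. Fix $\omega\ge0$ and complex matrices $W_1,W_2,W_3$ of compatible sizes. With all polynomial matrices evaluated at $j\omega$, let
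$$\Psi_\Delta=W_1M_\Delta^{-1}\big(W_2+(X^0+\Delta)W_3\big).$$
Then $\max_{\mathcal U}\|\Psi_\Delta\|\le\max_{\mathcal T_L}\|\Psi_\Delta\|$. This applies, for example, to the sensitivity function $AM_\Delta^{-1}B$.

*Proof.* Suppose that $\gamma=\|\Psi_{\Delta'}\|$ exceeds the right side for some $\Delta'\in\mathcal U$. Choose $E$ with $\|E\|=1/\gamma$ and $\det(I-\Psi_{\Delta'}E)=0$. For $0\le t\le1$ put
$$\psi_t(\Delta)=\det\Big(M_\Delta-t\big(W_2+(X^0+\Delta)W_3\big)EW_1\Big).$$
This has the form $\det(F_t+\Delta\Gamma_t)$, so it is affine on test squares. It equals $\det M_\Delta\det(I-t\Psi_\Delta E)$ wherever $M_\Delta$ is invertible, so it has no zero on $\mathcal T_L$.

The proof of Theorem 1(a) shows that $\psi_0$ has no zero on any test square. By Lemma 1, neither has $\psi_1$. But $\psi_1(\Delta')=0$, which contradicts Lemma 4. ∎

We next show that the main features of Theorem 1 are unavoidable. Consider the static plant
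$$B=I,\qquad D\in\mathcal D=[-1,1]^{n\times n},$$
for which $\kappa=1$. Call $\mathcal T\subset(1+\epsilon)\mathcal D$ an *$\epsilon$-testing set* if, for all $A,C$ satisfying Assumption A, stability of $A+DC$ on $\mathcal T$ implies stability on $\mathcal D$.

**Theorem 2**

**(a)** No finite set is an $\epsilon$-testing set, for any $\epsilon\ge0$.

**(b)** There is an absolute constant $\epsilon_0>0$ such that, for $n\ge2$ and $0<\epsilon\le\epsilon_0$, every $\epsilon$-testing set made of $N$ closed segments has $N\ge\epsilon^{-n/25}$.

Thus, in the range of (b), the least number of segments is $(1/\epsilon)^{\Theta(n)}$. For $n\ge2$, no finite union of closed segments is a $0$-testing set.

*Proof.* (a) Choose $t\in[-1,1]$ different from the $(1,1)$ entry of every member of the finite set. Let $e_1$ be the first coordinate vector, and take
$$A+DC=\operatorname{diag}\big((s^2+1)(s+1),\,(s+1)^3I_{n-1}\big)+h(s^2+s+2)(D-tI)e_1e_1^{\mathsf T}.$$
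With $\tau=h(D_{11}-t)$, its determinant is
$$(s+1)^{3n-3}\big(s^3+(1+\tau)s^2+(1+\tau)s+1+2\tau\big).$$
For $|\tau|<1/2$, the Routh–Hurwitz criterion shows that this is stable exactly when $\tau\neq0$. For small $h>0$, the finite set is therefore stable and $\mathcal D$ is not.

(b) Let $\mathcal T$ be the testing set, and assume $\epsilon\le1$. Take unit vectors $u,x$, a matrix $D^0\in\mathcal D$, and $0<h<r_0/(3n)$. The family $Q_0+h(D-D^0)Q_1$ from Lemma 5 has the form $A+DC$. It satisfies Assumption A and is unstable at $D^0$. Hence
$$\operatorname{Re}\lambda\big(h(D-D^0)\big)\ge0\quad\text{for some }D\in\mathcal T.\tag{12}$$
We use this in two ways.

*Case 1: $n\le\epsilon^{-1/10}$.* Take $x_k=n^{-1/2}e^{j\pi k/n}$ and $u^*=jx^*$. Then
$$\operatorname{Re}(\bar u_ix_k)=\frac1n\sin\frac{\pi(i-k)}n .$$
This vanishes for $i=k$. For $i\neq k$ it has the sign of $i-k$ and modulus at least $2/n^2$.

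Let $h=c_0n^{-3}$, where $c_0$ is a small absolute constant. A real matrix with $|E|\le3h$ has $\|E\|\le3c_0n^{-2}$. So (11) gives two facts about such matrices:

- For $i\ne k$, $\partial\operatorname{Re}\lambda/\partial E_{ik}$ has the sign of $i-k$ and modulus at most $2/n$.
- If $E$ is diagonal, then $\operatorname{Re}\lambda(E)\le-\frac1{2n}\sum_iE_{ii}^2$.

Let $D^0$ have an arbitrary diagonal $t\in[-1,1]^n$ and off-diagonal entries $\operatorname{sgn}(i-k)$. For $D\in(1+\epsilon)\mathcal D$ and $E=h(D-D^0)$, we have $\operatorname{sgn}(i-k)E_{ik}\le h\epsilon$. Integrating from the diagonal part of $E$ to $E$ yields
$$\operatorname{Re}\lambda(E)\le-\frac{h^2}{2n}\sum_i(D_{ii}-t_i)^2+2nh\epsilon .$$
By (12), every $t\in[-1,1]^n$ lies within maximum-norm distance
$$r=2n\sqrt{\epsilon/h}\le2c_0^{-1/2}\epsilon^{1/4}$$
of the diagonal of a member of $\mathcal T$. We may assume $r\le1$.

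The diagonals along one segment form a segment of length at most $4$ in that norm. Its $r$-neighbourhood is covered by at most $6/r$ cubes of side $4r$. Comparing volumes gives
$$N\ge\tfrac1{12}(2r)^{1-n}.$$
Since $n-1\ge n/2$, this is at least $\epsilon^{-n/25}$ when $\epsilon_0$ is small.

*Case 2: $n>\epsilon^{-1/10}$.* Divide (12) by $h$ and let $h\to0$. By compactness,
$$\operatorname{Re}u^*(D-D^0)x\ge0\tag{13}$$
for some $D\in\mathcal T$. Since (13) is affine in $D$, we may take $D$ to be an endpoint of a segment. The normalization of $u$ and $x$ is now immaterial.

Put $K=\lfloor\epsilon^{-1/10}\rfloor\le n$. Let $x_k=e^{j\pi k/K}$ for $k\le K$ and $x_k=0$ otherwise. For each $a\in\{0,\dots,2K-1\}^n$, let $\bar u_i=-je^{-j\pi(a_i+1/2)/K}$. For $k\le K$,
$$c_{ik}:=\operatorname{Re}(\bar u_ix_k)=\sin\frac{\pi(k-a_i-\frac12)}K,\qquad \frac1K\le|c_{ik}|\le1 .$$
The signs of $c_{i1},\dots,c_{iK}$ determine $a_i$.

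Take $D^0_{ik}=\operatorname{sgn}c_{ik}$ for $k\le K$, and $D^0_{ik}=0$ otherwise. Let $D$ be an endpoint satisfying (13). Call row $i$ *wrong* if $c_{ik}D_{ik}\le0$ for some $k\le K$. If $b$ rows are wrong, then (13) gives $0\le\epsilon nK-b/K$. Thus $b\le\epsilon nK^2\le n/2$.

A row of $D$ that is not wrong determines $a_i$. One endpoint can therefore serve at most $2^n(2K)^{n/2}$ of the $(2K)^n$ vectors $a$. It follows that
$$2N\ge(K/2)^{n/2},$$
and again $N\ge\epsilon^{-n/25}$ when $\epsilon_0$ is small.

The matching upper bound is Theorem 1. A $0$-testing set is an $\epsilon$-testing set for every $\epsilon>0$, which gives the last assertion. ∎

**Remark 2** The quantity $\bar w_{kl}$ in (2) cannot be replaced by $w_{ikl}$. Suppose that only the diagonal of $D$ is uncertain. Use $u,x$ from Case 1, with $D^0=\operatorname{diag}(t)$ and $h$ small. Then $D^0$ is the only unstable diagonal matrix in any prescribed bounded region. A bounded testing set of diagonal matrices must therefore contain the whole $n$-dimensional cube. It is the small off-diagonal terms in (5) that make a one-dimensional test possible.

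## 4 Illustrative Example

One might hope that the ordinary Kharitonov edges determine the margin at least up to a constant factor. They do not, even for $n=2$ and equal half-widths.

Let $B=I$ and $D\in\mathcal D=[-1,1]^{2\times2}$. Every eigenvalue $\mu$ of a matrix on an edge of $\mathcal D$ satisfies
$$|\mu|^2\le2|\operatorname{Re}\mu|.\tag{14}$$
For real $\mu$ this follows from $|\mu|\le2$. For nonreal $\mu$, note that some diagonal entry is $\pm1$. By symmetry we may assume $D_{11}=1$, and then
$$|\mu|^2=\det D\le D_{22}+1=2\operatorname{Re}\mu .$$

Consider the Fejér means of $\frac12\arctan z$,
$$\varphi_k(z)=\frac12\sum_{l=0}^{k-1}\Big(1-\frac{2l+1}{2k}\Big)\frac{(-1)^lz^{2l+1}}{2l+1}.$$
We have $|\operatorname{Re}\arctan z|<\pi/4$ in the open unit disc, and the Fejér kernel is nonnegative. Hence $|\operatorname{Re}\varphi_k|\le\pi/8<1/2$ on the closed disc. On the other hand,
$$\varphi_k(j)=j\beta_k,\qquad\beta_k=\frac12\sum_{l=0}^{k-1}\frac1{2l+1}-\frac14\longrightarrow\infty .$$

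Choose the controller
$$A=(1+s)^{2k-1}I,\qquad C=(1+s)^{2k-1}\varphi_k\Big(\frac{1-s}{1+s}\Big)I .$$
The leading coefficient of $A+DC$ is $I+\varphi_k(-1)D$. It is nonsingular on $\mathcal D$, so Assumption A holds.

A characteristic root in the closed right half-plane requires $1+\mu\varphi_k(z)=0$ for an eigenvalue $\mu$ of $D$ and some $|z|\le1$. On an edge, (14) gives $|\operatorname{Re}(1/\mu)|\ge1/2$ for $\mu\neq0$, so this is impossible. All 32 edges of $\mathcal D$ are therefore stable, for every $k$.

Nevertheless, the matrix
$$D=\frac1{\beta_k}\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
produces the characteristic roots $\pm j$. The true margin is at most $1/\beta_k$, which tends to zero.

The mechanism of Lemma 3 can be seen directly. The square
$$\begin{pmatrix}a&b\\-1&0\end{pmatrix},\qquad|a|,|b|\le1,$$
has a fixed integer row that is not a vertex row. When $\beta_k\ge1$, its member with $a=0$ and $b=\beta_k^{-2}$ produces the same roots $\pm j$. By Lemma 1, one of its four sides contains an unstable plant.

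So four fixed segments detect the instability for all large $k$, while the Kharitonov edges never do. By Corollary 1, the dilates of a single set $\mathcal T_L$ give the margin within the factor $1+240/L$ for all $k$ at once.

## 5 Discussions

Theorem 1 and Proposition 1 make different trade-offs. Proposition 1 stays inside the given family and uses $n$ parameters. Theorem 1 uses one parameter and leaves the family by an amount fixed in advance. Failure of the test at one level shows only that the enlarged family is unstable. By Theorem 2, some enlargement is necessary in general for a controller-independent test with finitely many segments.

The constants in Theorem 1 are large, and we have not optimized them. For small $n$, our bound on the number of segments is far above the number of cubes in Proposition 1. The results identify the least dimension and the order of growth $(1/\epsilon)^{\Theta(n)}$. They leave open the best constant in the exponent.

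Other convergent methods include subdivision with the mapping theorem [13] and hierarchies of linear matrix inequalities [14]. These check conditions stronger than the stability of individual plants, and they are refined according to the system at hand. Here the perturbations to be tested and the guaranteed accuracy are fixed before the nominal plant and the controller are known.

Several ingredients have precedents. Perturbations that preserve a null vector are used by Cobb and DeMarco [15], and sign vectors are central to Rohn's theory of interval matrices [16]. The role of real perturbations of rank two is familiar from the real stability radius [17]. Packard and Pandey [18] regularize real uncertainty by adding a small complex part, whereas our enlargement remains a real interval family. That multilinear families can hide instability away from their edges, as in Remark 2, is also known [6]. The additional step here is the uniform rounding in Lemma 3. It turns a rank-two correction into finitely many families on which the determinant is affine.

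## 6 Conclusions

Under Assumption A, robust stability of an $n\times n$ interval control system follows from the stability of $(2/\epsilon)^{O(n)}$ controller-independent segments in the $\epsilon$-enlarged family. Every robustly stable system passes this test for small $\epsilon$. The segments also bound the worst-case closed-loop gain. When all rows have the same uncertain coefficients, they approximate the stability margin with a prescribed relative error. For $n\ge2$, the dimension one, the need for an enlargement, and the order of the exponent in the number of segments cannot be improved in general.
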